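# Nonlinear Codes for Channel-Constrained Gaussian Wasserstein Optimal Transport: Exact Limits under Conditionally Gaussian Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian vector source is to be transported to a Gaussian target across an additive white Gaussian noise channel, under squared error and without common randomness. We allow nonlinear encoders and decoders of any blocklength and restrict the signaling, that is, the law of the channel input. When the input is Gaussian conditionally on a decodable message, we determine the minimum distortion at every signal-to-noise ratio (SNR) and for all positive definite covariance matrices. When the input is i.i.d. Gaussian, we show that uncoded transmission is optimal for all covariance matrices if and only if the SNR is at most $1/3$. In that case we also find the optimum at every SNR for white sources and targets whose dimension tends to infinity. It is attained by sending the ground state of a spherical spin glass built from the source. Both converses follow from a sharp inequality for the Hermite spectrum of an arbitrary coupling with a Gaussian vector. The minimum distortion under unrestricted signaling is not determined here.

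## I. Introduction

A generative decoder must produce an output with a prescribed distribution, and this changes the basic limits of compression and communication [3], [4]. In particular, source-channel separation fails when the terminals share no randomness, because channel noise can supply randomness that the decoder would otherwise have to add [2].

Chen et al. [1] studied the Gaussian case. The source $S^n$ is i.i.d. $\mathcal N(0,\Sigma)$ on $\mathbb R^L$. A stochastic encoder produces $X^n\in\mathbb R^n$ with $\mathbb E\|X^n\|^2\le nP$, and the channel adds standard Gaussian noise to give $Y^n$. A stochastic decoder outputs $\hat S^n$, which must be exactly i.i.d. $\mathcal N(0,\hat\Sigma)$. The least achievable value of $\frac1n\mathbb E\|S^n-\hat S^n\|^2$ is denoted by $\overline D_c(P)$.

For commuting covariances, [1] shows that uncoded transmission is the best linear scheme and that a hybrid scheme beats separation. It leaves $\overline D_c(P)$ open. Its only converse for nonlinear encoders grants them unlimited common randomness. That bound cannot say how much a nonlinear map gains by folding many source coordinates into few channel coordinates. We answer this question under two forms of Gaussian signaling.

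Commutativity will not be needed. Let $\Sigma,\hat\Sigma$ be positive definite, and let $w_1\ge\dots\ge w_L>0$ be the singular values of $\Sigma^{1/2}\hat\Sigma^{1/2}$. In the setting of [1], $w_\ell=(\lambda_\ell\hat\lambda_\ell)^{1/2}$. Whitening and rotating turns $S^n$ into independent standard Gaussian vectors $G_1,\dots,G_L\in\mathbb R^n$, and $\hat S^n$ into $\hat G_1,\dots,\hat G_L$. The distortion becomes $D_{\max}-2V$, where
$$D_{\max}:=\operatorname{tr}(\Sigma+\hat\Sigma),\qquad V:=\frac1n\sum_{\ell=1}^L w_\ell\,\mathbb E\langle G_\ell,\hat G_\ell\rangle .$$
We call $V$ the *gain* of the scheme.

The contributions are the following.

1. We prove a sharp bound on the correlation of two random vectors linked through a jointly Gaussian pair. It does not depend on the dimension of those vectors.
2. For inputs that are Gaussian given a decodable message, we find the minimum distortion for all $P$, $L$, $\Sigma$ and $\hat\Sigma$. This class contains every scheme in [1] that uses no common randomness.
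3. For i.i.d. Gaussian inputs, we show that nonlinear codes can beat uncoded transmission exactly when $P>1/3$. We find the optimal gain for white source and target as $L\to\infty$.

The third problem can also be read as non-interactive simulation [5], [6] of long Gaussian vectors from a few correlated Gaussians. Monomials in correlated variables are used to carry many coordinates in [7]. The largest correlation between a Gaussian vector and a given law, known as Fernique's functional, has been characterized up to constant factors [8], [9]. We need exact constants, and obtain them by the $L^2$ method of Hörmander [14] and Brascamp and Lieb [15]. The matching analog codes rely on the ground state formula for spherical spin glasses [10]–[12].

Section II states the inequalities. Sections III and IV treat the two forms of signaling, and Section V concludes. Proofs are in the appendices.

Information is measured in nats, and $P>0$ throughout. We write $\gamma$ for the standard Gaussian law in the relevant dimension, and $\mathsf K(S)$ for the relative entropy of the law of $S$ with respect to $\gamma$. The orthonormal Hermite polynomials on $\mathbb R^n$ are $H_\alpha$, indexed by $\alpha\in\{0,1,\dots\}^n$, with degree $|\alpha|$.

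## II. A Dimension-Free Correlation Inequality

The first theorem limits how much of a random vector can be predicted from $n$ Gaussian variables. It is proved in Appendix A.

**Theorem 1.** *Let $\xi\sim\mathcal N(0,I_n)$ and $S\in\mathbb R^m$ have any joint law with $\mathsf K(S)<\infty$. Put $u_\alpha:=\mathbb E[S H_\alpha(\xi)]$. For all $\tau\in(0,\infty)^n$,*
$$\sum_\alpha\frac{\|u_\alpha\|^2}{1+\langle\alpha,\tau\rangle}\le 2\mathsf K(S)+\sum_{i=1}^n\ln\Big(1+\frac1{\tau_i}\Big).\tag{1}$$

Equality holds for $m=n$ and $S_i=\sqrt{1+1/\tau_i}\,\xi_i$.

The usual argument bounds the mean of $S$, given a noisy copy of $\xi$, by a relative entropy. It gives (1) with the larger denominator $\prod_i(1+\tau_i)^{\alpha_i}$, which is already too weak at degree two for our purposes. For isotropic spin glasses, the denominator in (1) appears in the one-step replica symmetry breaking bound [10]. Theorem 1 assumes no symmetry or smoothness of the coupling.

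Applying (1) at both ends of the channel gives the next result, proved in Appendix B.

**Theorem 2.** *Let $X\in\mathbb R^n$ be Gaussian, with any mean and any covariance, possibly singular. Let $Y=X+N$ with $N\sim\mathcal N(0,I_n)$ independent of $X$. Let $S-X-Y-\hat S$ be a Markov chain with $S,\hat S\in\mathbb R^m$ square integrable. For every $\rho\in(0,1)$,*
$$\frac{2\rho}{1+\rho^2}\,\mathbb E\langle S,\hat S\rangle\le \mathsf K(S)+\mathsf K(\hat S)+2I(X;Y)+n\ln(1+\rho^2).\tag{2}$$

Equality holds when $X\sim\mathcal N(0,\frac{\rho^2}{1-\rho^2}I_n)$ and $S,\hat S$ are the positive multiples of $X,Y$ with variance $\frac{1+\rho^2}{1-\rho^2}$ per coordinate. Data processing alone gives (2) with $m$ in place of $n$. The point of the theorem is that only the channel dimension counts.

## III. Optimal Transport with Conditionally Gaussian Inputs

**Definition 1.** A sequence of schemes uses *conditionally Gaussian signaling* if the encoder also generates a variable $U$, with $(U,S^n)-X^n-Y^n-\hat S^n$ a Markov chain, such that:

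- (i) given $U$, the input $X^n$ is Gaussian, with a mean and a possibly singular covariance that may depend on $U$;
- (ii) $I(S^n;U)\le I(U;Y^n)+o(n)$.

The infimum of the asymptotic distortions of such sequences under power $P$ is denoted by $\overline D_g(P)$.

Condition (i) concerns only the law of the input. The input need not be jointly Gaussian with the source, and the decoder is unrestricted. Condition (ii) is a multi-letter form of the hybrid coding condition in [2, Theorem 2]. By Fano's inequality, it holds whenever $U$ is a finite-rate message that can be decoded reliably.

Linear encoders correspond to constant $U$, and digital schemes to zero conditional covariance. Superpositions of a digital codeword and a Gaussian analog signal are also included, however that signal is computed from the source.

For a water level $\beta\in(0,w_1)$, put
$$e_\ell:=\Big(\frac{w_\ell}{\beta}-1\Big)_+,\qquad E:=\sum_{\ell=1}^L e_\ell .$$
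The following characterization is proved in Appendix C.

**Theorem 3.** *For every $P>0$ and all positive definite $\Sigma,\hat\Sigma$,*
$$\overline D_g(P)=D_{\max}-2V_g,\qquad V_g:=\beta(1+E)\sqrt{\frac{E}{E+2}},\tag{3}$$
*where $\beta$ is the unique solution in $(0,w_1)$ of*
$$\frac{1+E/2}{1+E}\prod_{\ell=1}^L(1+e_\ell)=1+P.\tag{4}$$

The optimal scheme gives power $E/2$ to an analog layer and the rest to a digital layer. The message names one rotation for each active component, chosen so that the rotated components look correlated. Their principal component is then sent uncoded. So once the message and the power split are chosen well, a nonlinear analog map brings no further gain.

Let $D^{(u)}_c(P)$ and $D^{(h)}_c(P)$ be the distortions of the uncoded and hybrid schemes of [1]. The uncoded gain is $w_1\sqrt{P/(P+1)}$. The hybrid gain is the maximum of $w_1r+\sum_{\ell\ge2}w_\ell q_\ell$ over $r,q_\ell\in[0,1)$ satisfying
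$$(1-r^2)\prod_{\ell\ge2}(1-q_\ell)=\frac1{1+P}.\tag{5}$$
Appendix D compares these schemes with (3).

**Theorem 4.** *Let $L\ge2$. If $w_1\ge(1+2P)w_2$, then $\overline D_g(P)=D_c^{(u)}(P)$. Otherwise $\overline D_g(P)<D_c^{(h)}(P)\le D_c^{(u)}(P)$.*

In the running example of [1], $(w_1,w_2,w_3)=(\sqrt6,\sqrt3,1)$. Uncoded transmission is then beaten as soon as $P>(\sqrt2-1)/2$. The hybrid scheme of [1] improves on it only for $P>(\sqrt3-1)/2$.

## IV. Optimal Transport with I.I.D. Gaussian Inputs

We now remove the digital layer.

**Definition 2.** The infimum of the asymptotic distortions of schemes with $X^n\sim\mathcal N(0,PI_n)$ is denoted by $\overline D_a(P)$.

Let $\rho:=\sqrt{P/(P+1)}$. Put $h_k(z):=(1+k/z)\ln(1+z)$ for $z>0$ and $h_k(0):=k$, and define
$$A(P):=\min_{z\ge0}\ \max_{k=1,2,\dots}\ \rho^k h_k(z).\tag{6}$$
The next theorem is proved in Appendix E.

**Theorem 5.** *For every $P>0$:*

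1. *$\overline D_a(P)\ge D_{\max}-2w_1A(P)$ for all $L,\Sigma,\hat\Sigma$.*
2. *If $\Sigma=\hat\Sigma=I_L$, then $D_{\max}-\overline D_a(P)\to2A(P)$ as $L\to\infty$.*
3. *$\overline D_a(P)=D^{(u)}_c(P)$ holds for all $L,\Sigma,\hat\Sigma$ if and only if $P\le1/3$.*

The encoder in part 2 arranges the source samples into a tensor, or into two tensors of consecutive orders. It transmits the direction that maximizes the resulting polynomial on the sphere. The decoder draws Gaussian tensors conditioned to have their maximum in the received direction.

For $P\le1/3$ the order is one, which gives the uncoded gain. For $1/3\le P\le4/5$ the encoder sends the top eigenvector of a symmetrized Gaussian matrix, and $A(P)=2P/(P+1)$. Larger powers use higher orders.

**Table I.** Gains at $P=1$ for $\Sigma=\hat\Sigma=I_L$ and $L\to\infty$.

| Separation | Uncoded | Hybrid of [1] | $A(P)$ | $V_g$ |
|---|---|---|---|---|
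| 0.693 | 0.707 | 0.919 | 1.010 | 1.133 |

In this example, a code with no digital layer already beats all three schemes of [1].

## V. Conclusion

Under conditionally Gaussian signaling, the minimum distortion is given by (3) at every SNR, and the analog map can be taken linear once the message is fixed. Under i.i.d. Gaussian signaling, nonlinear maps help high-dimensional white sources exactly when $P>1/3$, and spin glass ground states are asymptotically optimal.

For unrestricted signaling, Theorem 3 gives only $\overline D_c(P)\le\overline D_g(P)$. We conjecture equality. By Appendix C, it would follow if (2) held for every square-integrable input $X$, which we have not proved.

## Appendix A: Proof of Theorem 1

For laws $\nu,\mu$ with finite second moments, let $T(\nu,\mu)$ be the largest expected inner product over their couplings. It is continuous in both arguments for the distance $W_2$. Let $\mathrm{Exp}$ be the exponential law of mean one.

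**Lemma 1.** *For any $\mu$ on $\mathbb R^{d+1}$ with finite second moment, $C\mapsto T(\mathcal N(0,C)\otimes\mathrm{Exp},\mu)$ is concave on the positive definite $d\times d$ matrices.*

*Proof.* **Regularization.** By continuity, we may replace $\mathrm{Exp}$ by a smooth density $\nu_0=e^{-\Phi_0}$ with $\Phi_0''$ bounded between positive constants. To obtain one, convolve with a narrow Gaussian, multiply by a wide one, and normalize. We may also take $\mu$ to be a finite Gaussian mixture with a common nonsingular covariance, so that $-\nabla^2\ln\mu$ is bounded above.

After a linear change of variables, it suffices to work at $C=I$. Fix a symmetric matrix $B$ and put
$$\nu_t:=\mathcal N(0,I+2tB)\otimes\nu_0\quad(t\ne0),\qquad \nu:=\gamma\otimes\nu_0=e^{-\Phi},$$
where $\nu$ is the member of this family at $t=0$. Pad $B$ with a zero row and column. For each $\delta>0$, we find an upper bound on $T(\nu_t,\mu)$ that is exact at $t=0$ and has second derivative at most $\delta$ there. A continuous function with this property at every point is concave.

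Let $\nabla f$ be the Brenier map from $\nu$ to $\mu$ [20], and put $g:=\nabla^2f$. We use two known facts.

- Between smooth positive densities on Euclidean space, the Brenier map is a smooth diffeomorphism [17].
- The Brenier map from $e^{-F_1}$ to $e^{-F_2}$ is $\sqrt{a/b}$-Lipschitz if $\nabla^2F_1\preceq aI$ and $\nabla^2F_2\succeq bI\succ0$ [18].

Applying the second fact to the inverse map gives $g\succeq cI$ for some $c>0$.

Since $\mu$ has all moments, $\nabla f$ has all moments under $\nu$, and by convexity so does $f$. Integration by parts with cutoffs then shows that $\operatorname{tr}g$ times any polynomial is $\nu$-integrable. Also, $t\mapsto d\nu_t/d\nu$ is smooth in $L^2(\nu)$ near zero. These facts justify the differentiations below.

**Second variation.** For $\chi\in C_c^\infty$, Kantorovich duality gives
$$T(\nu_t,\mu)\le J(t):=\int(f-t\chi)\,d\nu_t+\int(f-t\chi)^*\,d\mu,$$
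with equality at $t=0$. Uniformly in $s$,
$$(f-t\chi)^*(\nabla f(s))=f^*(\nabla f(s))+t\chi(s)+\tfrac{t^2}2\nabla\chi^Tg^{-1}\nabla\chi(s)+o(t^2).$$
Put $v(s):=Bs$ and $M:=\int\operatorname{tr}(gB^2)\,d\nu$. Gaussian integration by parts gives, at $t=0$,
$$\frac{d}{dt}\int\chi\,d\nu_t=\int\langle\nabla\chi,v\rangle\,d\nu,\qquad \frac{d^2}{dt^2}\int f\,d\nu_t=\int v^Tgv\,d\nu-M .$$
Therefore
$$J''(0)=\int(gv-\nabla\chi)^Tg^{-1}(gv-\nabla\chi)\,d\nu-M.\tag{7}$$
It remains to show that the infimum over $\chi$ of this integral is at most $M$.

**An estimate for two-forms.** Regard $g$ as a Riemannian metric, use it to raise and lower indices, and sum over repeated indices. All $L^2$ norms of forms are taken with respect to $\nu$. The integral in (7) is then $\|\omega-d\chi\|^2$, where $\omega_j:=g_{jl}v^l$.

Let $\partial_i^*:=-\partial_i+\partial_i\Phi$, so that $\partial_i\partial_k^*=\partial_k^*\partial_i+\Phi_{ik}$. The adjoint of $d$ acts on a smooth compactly supported two-form $\Omega$ by $(d^*\Omega)^j=\partial_i^*\Omega^{ij}$. Two integrations by parts give
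$$\|d^*\Omega\|^2=\int g_{jl}\big(\Phi_{ik}\Omega^{ij}\Omega^{kl}+\partial_k\Omega^{ij}\,\partial_i\Omega^{kl}\big)\,d\nu.\tag{8}$$
Derivatives of $g$ drop out because $\partial_ig_{jl}$ is totally symmetric and $\Omega$ is antisymmetric.

Next, $\Omega=\frac12\Omega^{ij}\,d(\partial_if)\wedge d(\partial_jf)$, so $d\Omega=\frac12\,d\Omega^{ij}\wedge d(\partial_if)\wedge d(\partial_jf)$. At a given point, choose linear coordinates in which $g=I$, and write $t_{kij}:=\partial_k\Omega^{ij}$. There,
$$|d\Omega|^2=\tfrac12t_{kij}t_{kij}+t_{kij}t_{ijk},\qquad g_{jl}\,\partial_k\Omega^{ij}\,\partial_i\Omega^{kl}=-t_{kij}t_{ijk}.$$
The sum of these expressions is nonnegative. With (8), this yields
$$\|d\Omega\|^2+\|d^*\Omega\|^2\ge\int g_{jl}\Phi_{ik}\Omega^{ij}\Omega^{kl}\,d\nu .$$
By the same symmetry, $\langle\omega,d^*\Omega\rangle=\int\Omega^{ij}g_{jl}B_{li}\,d\nu$. Since $B(\nabla^2\Phi)^{-1}B=B^2$, the Cauchy–Schwarz inequality gives
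$$\langle\omega,d^*\Omega\rangle^2\le M\big(\|d\Omega\|^2+\|d^*\Omega\|^2\big).\tag{9}$$

**Conclusion.** Because $g\succeq cI$, standard cutoffs at radius $R$ have differentials of $g$-norm $O(1/R)$. Cutting off and mollifying therefore extends (9) to $\operatorname{Dom}d\cap\operatorname{Dom}d^*$. This is the usual density lemma for complete metrics [19, Ch. VIII, §3].

Projecting $\Omega\in\operatorname{Dom}d^*$ onto $\ker d$ leaves $d^*\Omega$ unchanged, since $(\ker d)^\perp\subset\ker d^*$. Hence $\langle\omega,d^*\Omega\rangle^2\le M\|d^*\Omega\|^2$ on all of $\operatorname{Dom}d^*$. The closure of the range of $d^*$ is the orthogonal complement of the closed one-forms. So $\omega$ lies within distance $\sqrt M$ of a closed $L^2$ one-form, which equals $d\chi_0$ for some $\chi_0\in H^1_{\rm loc}$.

Truncating the values of $\chi_0$, cutting off and mollifying approximates $d\chi_0$ by forms $d\chi$ with $\chi\in C_c^\infty$. By (7), $\inf_\chi J''(0)\le0$. ∎

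We now prove Theorem 1. Fix $\phi\in C_c^\infty(\mathbb R^n;\mathbb R^m)$. Put $\sigma_i:=\sqrt{1+1/\tau_i}$ and $a_i:=\sigma_i-1/\sigma_i$. For $t\in[0,1]$, define
$$\phi_t(x):=\big(\sqrt t\,\phi(x),\ \sqrt{1-t}\,(a_ix_i)_{i\le n}\big),\qquad \Psi(t):=\sup_Z\{\mathbb E\langle Z,\phi_t(\xi)\rangle-\mathsf K(Z)\}.$$
The supremum is over all $Z\in\mathbb R^{m+n}$ jointly distributed with $\xi$ and having $\mathsf K(Z)<\infty$.

**Step 1: $\Psi$ is concave.** Let $\Psi_\epsilon$ be the same supremum restricted to $Z$ whose density $r$ with respect to $\gamma$ is at most $1/\epsilon$. Let
$$\mu_t:=(1-\epsilon)\delta_0+\epsilon\,\mathrm{Law}(\phi_t(\xi),1).$$
A coupling of $\gamma\otimes\mathrm{Exp}$ with $\mu_t$ selects a part of $\gamma\otimes\mathrm{Exp}$ of mass $\epsilon$ and couples it with $(\phi_t(\xi),1)$. The first marginal of that part is $\epsilon r\gamma$ for some density $r\le1/\epsilon$. Given $r$, it is best to select the upper tail of the exponential coordinate, whose conditional mean is $1-\ln(\epsilon r)$. Hence
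$$T(\gamma\otimes\mathrm{Exp},\mu_t)=\epsilon\,\big(\Psi_\epsilon(t)+1-\ln\epsilon\big).$$

Move the factors $\sqrt t$ and $\sqrt{1-t}$ onto the Gaussian vector. Its covariance becomes $\operatorname{diag}(tI_m,(1-t)I_n)$, which is affine in $t$. By Lemma 1 and continuity, $\Psi_\epsilon$ is concave on $[0,1]$.

Any law with finite $\mathsf K$ is approximated, in both $W_2$ and $\mathsf K$, by conditioning it on $\{r\le b\}$ as $b\to\infty$. Thus $\Psi_\epsilon\uparrow\Psi$, and $\Psi$ is concave.

**Step 2: the slope at zero.** For $t<1$, let $\sigma_i(t)>1$ solve $\sigma-1/\sigma=\sqrt{1-t}\,a_i$. Put
$$\tau_i(t):=\frac1{\sigma_i(t)^2-1},\qquad c(t):=\sum_i\Big(\frac{\sigma_i(t)^2-1}2+\ln\sigma_i(t)\Big).$$
Then $c'(0)=-\frac12\sum_i(\sigma_i^2-1)$. Write $Z=(S',(\sigma_i(t)\eta_i)_i)$. Using $\mathbb E\xi_i^2=1$, the objective defining $\Psi(t)$ equals
$$c(t)+\mathbb E\Big[\sqrt t\,\langle S',\phi(\xi)\rangle-\sum_i\frac{(\xi_i-\eta_i)^2}{2\tau_i(t)}\Big]-\mathsf K(S',\eta).$$
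In particular $\Psi(0)=c(0)$, attained by $\eta=\xi$ and an independent $S'\sim\gamma$. The Gibbs variational principle gives $\Psi(t)\le c(t)+\ln\int e^{F_t}d\gamma$, where
$$F_t(s,y):=\sup_x\Big\{\sqrt t\,\langle s,\phi(x)\rangle-\sum_i\frac{(x_i-y_i)^2}{2\tau_i(t)}\Big\}.$$

We have $|F_t|\le\sqrt t\,\|s\|\,\|\phi\|_\infty$, and any maximizer lies within $O(\sqrt t\,\|s\|)$ of $y$. By Taylor's formula, uniformly in $y$,
$$F_t(s,y)=\sqrt t\,\langle s,\phi(y)\rangle+\frac t2\sum_i\tau_i(t)\langle s,\partial_i\phi(y)\rangle^2+O(t^{3/2}\|s\|^3).$$
It follows that $\ln\int e^{F_t}d\gamma=\frac t2Q(\phi)+o(t)$, where
$$Q(\phi):=\mathbb E\|\phi(\xi)\|^2+\sum_i\tau_i\,\mathbb E\|\partial_i\phi(\xi)\|^2 .$$

**Step 3: the tangent bound.** Concavity gives $\Psi(1)\le c(0)+c'(0)+\frac12Q(\phi)$. Take $Z$ to be $S$ followed by $n$ independent standard Gaussians. Then
$$\mathbb E\langle S,\phi(\xi)\rangle-\tfrac12Q(\phi)\le\mathsf K(S)+\tfrac12\sum_i\ln(1+1/\tau_i).$$
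By density in the Gaussian Sobolev space, this holds for polynomial $\phi$ as well. For $\phi=\sum_\alpha\phi_\alpha H_\alpha$, we have $Q(\phi)=\sum_\alpha(1+\langle\alpha,\tau\rangle)\|\phi_\alpha\|^2$. Choose $\phi_\alpha=u_\alpha/(1+\langle\alpha,\tau\rangle)$ for $|\alpha|\le k$ and zero otherwise. Letting $k\to\infty$ proves (1). ∎

## Appendix B: Proof of Theorem 2

We may assume that both relative entropies are finite. After a translation and a rotation, $X_i=\sqrt{P_i}\,\xi_i$ and $Y_i=\sqrt{1+P_i}\,\eta_i$. The pairs $(\xi_i,\eta_i)$ are independent and jointly Gaussian, with unit variances and correlations $r_i=\sqrt{P_i/(1+P_i)}$. If $P_i=0$, take $\xi_i$ independent of everything else.

Put $u_\alpha:=\mathbb E[SH_\alpha(\xi)]$, $v_\alpha:=\mathbb E[\hat SH_\alpha(\eta)]$ and $r^\alpha:=\prod_ir_i^{\alpha_i}$. The Markov property and Mehler's formula give
$$\mathbb E\langle S,\hat S\rangle=\sum_\alpha r^\alpha\langle u_\alpha,v_\alpha\rangle\le\frac12\sum_\alpha r^\alpha\big(\|u_\alpha\|^2+\|v_\alpha\|^2\big).\tag{10}$$
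Let $\theta:=2\rho/(1+\rho^2)$ and choose $\tau_i:=(1-r_i^2)/(\rho^2+r_i^2)$. Then
$$\sum_i\ln(1+1/\tau_i)=n\ln(1+\rho^2)+2I(X;Y).$$
By (10) and Theorem 1, it suffices to show that
$$\theta\,r^\alpha\,(1+\langle\alpha,\tau\rangle)\le1\quad\text{for all }\alpha.\tag{11}$$

Assume $r^\alpha>0$. List each $\tau_i$ with multiplicity $\alpha_i$ as $x_1,\dots,x_{|\alpha|}$, and let $s$ be their sum. Define $b(x):=\ln\frac{1+x}{1-\rho^2x}$ on $[0,\rho^{-2})$, so that $b(\tau_i)=-2\ln r_i$. Then (11) reads
$$\sum_jb(x_j)\ge2\ln\big(\theta(1+s)\big).\tag{12}$$

The quadratic $p(x):=(1+x)(1-\rho^2x)$ attains its maximum $\theta^{-2}$ at $x^*:=(1-\rho^2)/(2\rho^2)$. Also $b'=(1+\rho^2)/p$. Thus $b$ is concave on $[0,x^*]$, and $b'\ge2/(1+x^*)$ on its whole domain.

If $s\le x^*$, concavity and $b(0)=0$ give
$$\sum_jb(x_j)\ge b(s)=\ln\frac{(1+s)^2}{p(s)}\ge2\ln\big(\theta(1+s)\big).$$
If $s>x^*$, replace each $x_j$ by $\lambda x_j$ and increase $\lambda$ from $x^*/s$ to $1$. Inequality (12) holds at the start. Its left side grows at rate at least $2s/(1+x^*)$, while its right side grows at rate $2s/(1+\lambda s)$, which is no larger. So (12) holds at $\lambda=1$. ∎

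## Appendix C: Proof of Theorem 3

When exactly $k$ of the $e_\ell$ are positive, the logarithm of the left side of (4) has derivative
$$k-\frac{E+k}{(1+E)(2+E)}\ge\frac k2$$
with respect to $\ln(1/\beta)$. It vanishes at $\beta=w_1$. Hence (4) has a unique solution, which is continuous in $P$.

Put $\rho:=\sqrt{E/(E+2)}$ and $\theta:=2\rho/(1+\rho^2)$. Then (3) and (4) become
$$\frac{\theta V_g}{\beta}=E,\qquad \sum_\ell\ln(1+e_\ell)=\ln(1+P)+\ln(1+\rho^2).\tag{13}$$

### A. Converse

Consider a scheme as in Definition 1 with gain $V$. Using fresh independent standard Gaussian vectors $G'_\ell$, define $Z=(Z_\ell)_{\ell\le L}$ by
$$Z_\ell:=\sqrt{w_\ell/\beta}\;G_\ell+\sqrt{(1-w_\ell/\beta)_+}\;G'_\ell .$$
Define $\hat Z$ from the $\hat G_\ell$ in the same way, with independent noise. Then
$$\mathbb E\langle Z,\hat Z\rangle=\frac{nV}\beta,\qquad \mathsf K(Z)=\mathsf K(\hat Z)=\frac n2\Big(E-\sum_\ell\ln(1+e_\ell)\Big).$$

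Given $U$, the chain $Z-X^n-Y^n-\hat Z$ satisfies the assumptions of Theorem 2. Apply (2) and average over $U$. The two relative entropies increase by $I(Z;U)\le I(S^n;U)$ and $I(\hat Z;U)\le I(U;Y^n)$. Moreover,
$$I(U;Y^n)+I(X^n;Y^n|U)=I(X^n;Y^n)\le\frac n2\ln(1+P).$$
Substituting these relations and using (13), we obtain
$$\frac{\theta V}\beta\le E+\frac{I(S^n;U)-I(U;Y^n)}n .$$
By condition (ii), $V\le V_g+o(1)$.

### B. Achievability

The construction applies hybrid coding [2] to blocks, with a tuple of rotations as the auxiliary variable. Compute $\beta,e_\ell,E,\rho$ for a power $P'<P$. Components with $e_\ell=0$ are discarded by the encoder and generated independently by the decoder.

For the remaining components, let $Z_\ell:=\sqrt{1+e_\ell}\,G_\ell$. The decoder must produce $\hat Z$ with the law of $Z$, and the gain is $\frac\beta n\mathbb E\langle Z,\hat Z\rangle$.

**One block.** Fix $j$, and let the $O_\ell$ be independent Haar orthogonal $j\times j$ matrices. Stack the blocks $\sqrt{e_\ell/E}\,O_\ell$ into a matrix $\Theta$, so that $\Theta^T\Theta=I_j$. Given $\Theta$, let $\tilde Z\sim\mathcal N(0,I+E\Theta\Theta^T)$, and denote its marginal law by $\pi_j$.

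Equivalently, $\tilde Z_\ell=\sqrt{e_\ell}\,O_\ell\zeta+G'_\ell$ with $\zeta,G_\ell'$ independent standard Gaussians. The vectors $O_\ell\zeta$ have independent uniform directions and a common length. Replacing that length by independent copies makes them independent Gaussians. Since $\operatorname{Var}\|\zeta\|\le1$, the law $\pi_j$ is within $2E$ in $W_2^2$ of the law of a length-$j$ block of $Z$. The Gaussian maximum entropy bound and (4) give
$$\frac1jI(\tilde Z;\Theta)\le\frac12\ln\frac{\prod_\ell(1+e_\ell)}{1+E}=\frac12\ln\frac{1+P'}{1+E/2}.$$
In particular $E/2\le P'$.

**Codebooks.** Choose $R$ strictly between this value and $\frac12\ln\frac{1+P}{1+E/2}$, and let $n\to\infty$ through multiples of $j$.

The soft covering lemma [16] states that a random codebook of rate above the mutual information reproduces the i.i.d. output law, with vanishing expected total variation error. It supplies $\lceil e^{nR}\rceil$ block-diagonal isometries $\Theta_u$ such that the uniform mixture $\pi$ of the laws $\mathcal N(0,I+E\Theta_u\Theta_u^T)$ is within $o(1)$ of $\pi_j^{\otimes n/j}$ in total variation. Fourth moments of the norms are $O(n^2)$, so
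$$W_2^2(\pi,\mathrm{Law}(Z))\le(2E/j+o(1))\,n.\tag{14}$$

Choose also a rate-$R$ channel code $x(u)$ for Gaussian noise of variance $1+E/2$, with $\|x(u)\|^2\le n(P-E/2)$ and vanishing error probability. This is possible because $R$ is below capacity.

**Encoder.** Pass from $Z$ to $Z'\sim\pi$ by an optimal coupling, and draw $U$ from the posterior law of the mixture index. Transmit
$$X^n=x(U)+\sqrt{E/2}\,\xi,\qquad \xi:=\Theta_U^TZ'/\sqrt{1+E}.$$
The message $U$ is uniform, and $\xi\sim\mathcal N(0,I_n)$ is independent of it. So the power constraint and condition (i) hold. The message can be decoded reliably, which gives condition (ii).

**Decoder.** Decode $\hat U$. With a fresh $G'\sim\gamma$, form
$$\hat Z':=\sqrt{1+E}\;\Theta_{\hat U}\frac{Y^n-x(\hat U)}{\sqrt{1+E/2}}+(I-\Theta_{\hat U}\Theta_{\hat U}^T)G' .$$
With $U$ in place of $\hat U$, this vector would have law $\pi$ and expected inner product $n(1+E)\rho$ with $Z'$. Decoding errors change it by $o(n)$ in mean square, again by fourth moment bounds. Finally, pass from $\hat Z'$ to a vector $\hat Z$ with exactly the law of $Z$ by an optimal coupling.

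By (14) and the Cauchy–Schwarz inequality, the gain is at least $\beta(1+E)\rho-O(j^{-1/2})-o(1)$. Other blocklengths are handled by generating fewer than $j$ leftover symbols independently. Letting $j\to\infty$ and then $P'\uparrow P$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

If $e_2=0$, then (4) gives $E=2P$ and $\beta=w_1/(1+2P)$. Hence $e_2=0$ exactly when $w_1\ge(1+2P)w_2$. In that case $V_g=w_1\sqrt{P/(P+1)}$, the uncoded gain.

Suppose now that $e_2>0$. Take $\rho,\theta$ as in (13) and $r,q_\ell$ as in (5). The scalar linear case of (2) gives
$$\theta\frac{w_1}\beta r+\ln(1-r^2)\le e_1-\ln(1+e_1)+\ln(1+\rho^2).$$
The maximum of $xq+\ln(1-q)$ over $q\in[0,1)$ is zero for $x\le1$ and $x-1-\ln x$ for $x>1$. So for $\ell\ge2$,
$$\theta\frac{w_\ell}\beta q_\ell+\ln(1-q_\ell)\le e_\ell-\ln(1+e_\ell).$$
This is strict for $\ell=2$, because $\theta<1$ and $e_2>0$. Summing and using (5) and (13) gives $w_1r+\sum_{\ell\ge2}w_\ell q_\ell<V_g$. The hybrid maximum is attained, so it is below $V_g$. The choice $q_\ell=0$ shows that it is at least the uncoded gain. ∎

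## Appendix E: Proof of Theorem 5

Here $\rho=\sqrt{P/(P+1)}$. With $z=e^{2y}-1$, we have $h_2(z)=2y\coth y$ and $h_1(z)=y+y\coth y$. Hence $h_2\ge2$, and $h_1',h_2'>0$ on $(0,\infty)$. Also $h_k'(0)=1-k/2$.

The inner maximum in (6) is locally a maximum over finitely many $k$, and it tends to infinity with $z$. So the minimum in (6) is attained.

### A. Converse

Define $Z,\hat Z$ as in Appendix C-A with $\beta=w_1$. Both are standard Gaussian, and $\mathbb E\langle Z,\hat Z\rangle=nV/w_1$. Their degree-zero Hermite coefficients vanish. Apply (10) with all $r_i=\rho$, and Theorem 1 with all $\tau_i=1/z$. This gives $V/w_1\le\max_{k\ge1}\rho^kh_k(z)$ for every $z>0$, which proves part 1.

### B. The ground state code

Let $\zeta(q)=\sum_{k\ge1}a_kq^k$ be a nonzero polynomial with $a_k\ge0$. For each $k$ with $a_k>0$, fill a tensor $S_k\in(\mathbb R^n)^{\otimes k}$ with distinct source samples. This is possible when $L$ is large in terms of $n$. Let $S$ be the collection of these tensors, and let $x^*$ maximize
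$$\mathcal H(x):=\sum_k\sqrt{a_k}\,\langle S_k,x^{\otimes k}\rangle\quad\text{over }\|x\|=1 .$$
Break ties by a measurable rule conjugated by an independent Haar rotation. Then $x^*$ is uniform on the sphere.

Multiply $x^*$ by an independent chi variable with $n$ degrees of freedom to get $\xi\sim\mathcal N(0,I_n)$, and transmit $\sqrt P\,\xi$. The decoder samples $\hat S$ from the conditional law of $S$ given $\xi=Y^n/\sqrt{1+P}$. It generates all unused coordinates independently. The output law is exact, and by (10) the gain is
$$V=\sum_k\rho^kc_k,\qquad c_k:=\frac1n\sum_{|\alpha|=k}\|u_\alpha\|^2 .$$

Split $n^{-k/2}\xi^{\otimes k}$ into its entries with distinct indices and the remainder. The first part has pure Hermite degree $k$ and $L^2$ norm at most one. The remainder has degree at most $k$ and $L^2$ norm $O(n^{-1/2})$. Theorem 1 gives $\sum_{i\le k}c_i=O(1)$, so the remainder has expected inner product $O(1)$ with $S_k$.

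Since $\|\xi\|$ is independent of $(S,x^*)$ and $n^{-k/2}\mathbb E\|\xi\|^k\to1$, it follows that
$$\sqrt{c_k}\ge n^{-1/2}\,\mathbb E\langle S_k,(x^*)^{\otimes k}\rangle-o(1).$$
Let $\mathrm{GS}(\zeta):=\lim_n n^{-1/2}\mathbb E\max\mathcal H$. Multiply the last display by $\sqrt{a_k}$, sum over $k$, and apply the Cauchy–Schwarz inequality:
$$\liminf_{n\to\infty}V\ge\frac{\mathrm{GS}(\zeta)^2}{\zeta(1/\rho)}.\tag{15}$$

A code with fixed $n$ can be repeated over longer blocks and used for every larger $L$. Leftover channel uses carry independent Gaussian inputs. So part 2 follows once the right side of (15) is at least $A(P)$ for some $\zeta$.

### C. Choice of the polynomial

Let $z$ attain the minimum in (6). Call $k$ *active* if it attains the inner maximum there. Since $k\mapsto\rho^k(z+k)$ is strictly log-concave, there is one active index or two consecutive ones.

Suppose first that $z=0$. Minimality forces an active $k$ with $h_k'(0)\ge0$, so $k\in\{1,2\}$ and $A(P)=k\rho^k$. For $\zeta(q)=q^k$ we have $\mathrm{GS}(\zeta)^2=k$, by the law of large numbers for $k=1$ and the spectral edge of a Gaussian symmetric matrix for $k=2$. Then (15) gives $A(P)$.

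Suppose now that $z>0$. Minimality gives probability weights $p_k$ on the active indices with $\sum_kp_k\rho^kh_k'(z)=0$. Since $h_1',h_2'>0$, their support contains an index at least three. It therefore lies in $\{k,k+1\}$ for some $k\ge2$. Take $a_i:=p_i\rho^i$, so that $\zeta(1/\rho)=1$. The stationarity condition and the value at $z$ become
$$\frac{\zeta(1)}{\zeta'(1)}=\frac{(1+z)\ln(1+z)}{z^2}-\frac1z,\qquad A(P)=\zeta'(1)(1+z)\frac{\ln^2(1+z)}{z^2}.\tag{16}$$

For polynomials with $a_1=0$, the ground state formula [11], [12] states that
$$\mathrm{GS}(\zeta)=\frac12\inf_\varphi\int_0^1\Big(\zeta''\varphi+\frac1\varphi\Big)dq,\tag{17}$$
where $\varphi$ ranges over the positive, continuous, nonincreasing concave functions on $[0,1]$. We bound (17) from below by the dual construction for one-step replica symmetry breaking [12], [13]. Define $\psi$ by
$$\psi(0)=0,\qquad \psi'(q)=\frac{\zeta'(1)\,q}{1+z-zq}.$$
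By (16), both $\psi-\zeta$ and its derivative vanish at $0$ and at $1$.

We claim that $\psi\ge\zeta$ on $[0,1]$. Write $\zeta'(q)=bq^{k-1}+b'q^k$ with $b,b'\ge0$. On $(0,1)$, the derivative $\psi'-\zeta'$ has the sign of
$$\zeta'(1)-(1+z)b\,q^{k-2}+\big(zb-(1+z)b'\big)q^{k-1}+zb'q^k .$$
By Descartes' rule of signs, this polynomial has at most two positive roots, counted with multiplicity. One root is $q=1$. Another lies in $(0,1)$, because $\int_0^1(\psi'-\zeta')=0$. The leading coefficient is positive, so $\psi-\zeta$ first increases and then decreases. This proves the claim.

For concave $\varphi$, two integrations by parts now give $\int_0^1(\zeta-\psi)''\varphi\ge0$. By (17), the arithmetic–geometric mean inequality and (16),
$$\mathrm{GS}(\zeta)\ge\int_0^1\sqrt{\psi''(q)}\,dq=\sqrt{\zeta'(1)(1+z)}\;\frac{\ln(1+z)}z=\sqrt{A(P)}.$$
This proves part 2.

### D. The threshold

If $P\le1/3$, then $\rho\le1/2$, and taking $z=0$ in (6) gives $A(P)\le\max_kk\rho^k=\rho$. By part 1, the uncoded gain $w_1\rho$ is optimal.

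If $P>1/3$, then $h_2\ge2$ gives $A(P)\ge2\rho^2>\rho$. By part 2, uncoded transmission is suboptimal for $\Sigma=\hat\Sigma=I_L$ with $L$ large. This proves part 3. ∎

## References

[1] J. Chen, J. Wang, R. Li, H. Zhou, W. Dong, H. Liu, and Y. Yu, "Constrained Gaussian Wasserstein optimal transport with commutative covariance matrices," arXiv:2503.03744.

[2] X. Qu, R. Li, J. Chen, L. Yu, and X. Wang, "Channel-aware optimal transport: A theoretical framework for generative communication," arXiv:2412.19025.

[3] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," *Proc. ICML*, 2019.

[4] N. Saldi, T. Linder, and S. Yüksel, "Output constrained lossy source coding with limited common randomness," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

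[6] S. Kamath and V. Anantharam, "On non-interactive simulation of joint distributions," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[7] S. Kundu and O. Lalonde, "Non-local games and communication complexity with noisy entanglement," arXiv:2609.05122.

[8] J. Liu, "Two-sided bounds for entropic optimal transport via a rate-distortion integral," arXiv:2604.14061.

[9] E. M. Khribch and B.-E. Chérief-Abdellatif, "Information, estimation and the sub-Gaussian comparison theorem," arXiv:2612.31552.

[10] A. Crisanti and H.-J. Sommers, "The spherical $p$-spin interaction spin glass model: The statics," *Z. Phys. B*, vol. 87, 1992.

[11] W.-K. Chen and A. Sen, "Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models," *Commun. Math. Phys.*, vol. 350, 2017.

[12] A. Jagannath and I. Tobasco, "Low temperature asymptotics of spherical mean field spin glasses," *Commun. Math. Phys.*, vol. 352, 2017.

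[13] A. Auffinger and W.-K. Chen, "On the energy landscape of spherical spin glasses," *Adv. Math.*, vol. 330, 2018.

[14] L. Hörmander, "$L^2$ estimates and existence theorems for the $\bar\partial$ operator," *Acta Math.*, vol. 113, 1965.

[15] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[16] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[17] D. Cordero-Erausquelin and A. Figalli, "Regularity of monotone transport maps between unbounded domains," *Discrete Contin. Dyn. Syst.*, vol. 39, 2019.

[18] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Commun. Math. Phys.*, vol. 214, 2000. For the form used here, see also S. Chewi and A.-A. Pooladian, *C. R. Math.*, vol. 361, 2023.

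[19] J.-P. Demailly, *Complex Analytic and Differential Geometry*, online book, 2012.

[20] C. Villani, *Topics in Optimal Transportation*, American Mathematical Society, 2003.
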